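# Sparse Volterra and Polynomial Regression Models: Minimax Limits for a Single Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kekatos and Giannakis guaranteed recovery of an $s$-sparse second-order Volterra filter of memory $L$ from order $s^2\log L$ samples. For polynomial regression with independent rows, they needed only order $s\log^4L$. It is shown here that this gap is intrinsic when an individual coefficient is sought. For long filters driven by white uniform noise, no estimator of a linear coefficient attains the parametric error $\sigma/\sqrt N$ unless the record length $N$ is at least of order $s^2$, and order $s^2\log L$ suffices. For $N^{1/2+\varepsilon}\le s\le N^{1-\varepsilon}$, the minimax error is determined up to constants as $\sigma s/(N\sqrt{\log N})$. Regression with identically distributed but independent rows has error $\sigma/\sqrt N$ in the same range. For the mean output, a polynomial gap persists even when the record is much longer than the memory. The lower bounds hold with known input distribution and noise level, and for filters fixed before the input is drawn.

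## I. Introduction

Loudspeakers, power amplifiers, and neural circuits are commonly described by Volterra filters [2]. Such filters have many coefficients, of which few are usually active. A sparse model is valued largely because its coefficients can be interpreted one at a time. One wishes to know whether a given delay or interaction is present, and how strong it is.

Kekatos and Giannakis [1] studied these models through the restricted isometry property (RIP). For a second-order filter with uniform input, they proved the RIP of order $s$ from $N\gtrsim s^2\log L$ samples. For polynomial regression, whose rows have the same distribution but are independent, they needed $N\gtrsim s\log^4L$. The quadratic factor could be suspected to be an artifact. The analogous factor for linear filters [3] was later removed by Krahmer, Mendelson, and Rauhut [4], and their method also applies to second-order filters (Lemma 4 below). Up to logarithms, then, the RIP does not distinguish the two models. This work shows that the accuracy of a single coefficient does. Section II formulates the problem.

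The first contribution is a lower bound valid for all estimators (Section III-A). For long filters, estimating any coefficient below the top order at the parametric rate requires $N\gtrsim s^2$. The sample size of [1] suffices for this task (Section IV-A), so it is optimal within a factor $\log L$.

The second contribution concerns records longer than the memory (Section III-B). Coefficients at least two orders below the top require $N\gtrsim\min\{s\sqrt L/\log L,\,L^2\}$.

The third contribution is an estimator that matches the first lower bound, including its logarithmic factor (Section IV-B). Section V concludes, and the longer proofs are collected in the appendices.

*Notation:* Boldface letters denote vectors and matrices. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{TV}$ is total variation distance. Positive constants $c,C$ may change from line to line. They depend only on the expansion order $P$, unless stated otherwise.

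## II. Problem Formulation: Context and Motivation

### A. Volterra Filter Model

Let $\mathcal L_j$ be the Legendre polynomial of degree $j$, scaled to unit mean square under $\mathcal U[-1,1]$. Write $\tilde x_t:=\mathcal L_1(x_t)=\sqrt3\,x_t$. A multi-index $\alpha=(\alpha_0,\ldots,\alpha_{L-1})$ has order $|\alpha|:=\sum_k\alpha_k$, and its *lags* are those $k$ with $\alpha_k>0$. For $P\ge2$ and $L\ge7$, the model is

$$y(n)=\sum_{|\alpha|\le P}h_\alpha\psi_\alpha(n)+v(n),\qquad \psi_\alpha(n):=\prod_{k=0}^{L-1}\mathcal L_{\alpha_k}(x_{n-k}),\qquad n=1,\ldots,N. \tag{1}$$

The $\psi_\alpha(n)$ are orthonormal and bounded by $\kappa:=3^{P/2}$. For $P=2$ they form the modified basis of [1]. In that case a linear coefficient of the monomial expansion equals $\sqrt3\,h_\alpha$, and the sparsity levels in the two bases differ by at most one. Three assumptions are made:

- **(as1)** The inputs $x_t$ are independent and uniform on $[-1,1]$.
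- **(as2)** The $v(n)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the input.
- **(as3)** The vector $\mathbf h$ is deterministic and has at most $s$ nonzero entries.

**Definition 1 (Minimax error).** $\mathcal E_\alpha$ is the infimum of those $r$ for which some estimator satisfies $\Pr(|\hat h_\alpha-h_\alpha|>r)\le1/4$ for every $s$-sparse $\mathbf h$. The estimator sees all inputs and the $N$ outputs, knows $s$ and $\sigma$, and may be randomized.

In the proofs, outputs and noise are divided by $\sigma$. With $X_{n\alpha}:=\psi_\alpha(n)/\sqrt N$ and $\boldsymbol\theta:=\sqrt N\,\mathbf h/\sigma$, model (1) becomes

$$\mathbf y=\mathbf X\boldsymbol\theta+\mathbf v,\qquad \mathbf v\sim\mathcal N(\mathbf 0,\mathbf I_N). \tag{2}$$

Let $\mathbf x_\alpha$ be the $\alpha$-th column of $\mathbf X$, and let $\mathbf R:=\mathbf X^T\mathbf X$. An entry of $\mathbf R-\mathbf I$ averages $N$ bounded, centered terms. Each term shares inputs with at most $4P^2$ others, so

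$$\mathbb E\big[(\mathbf R-\mathbf I)_{\alpha\beta}^2\big]\le C/N. \tag{3}$$

### B. Polynomial Regression Model

In polynomial regression, the vector $(x_n,\ldots,x_{n-L+1})$ in (1) is replaced by a fresh uniform vector for each $n$. Every row of $\mathbf X$ keeps its distribution, but the rows become independent. The corresponding minimax error is denoted by $\mathcal E^{\rm reg}_\alpha$.

### C. Known Isometry Bounds

Let $\delta_k$ be the largest spectral norm of a principal submatrix of $\mathbf R-\mathbf I$ of size at most $k$. Every entry of $\mathbf R-\mathbf I$ is at most $\delta_2$ in magnitude. Two results for $P=2$ will be used.

- **(r1)** [1, Theorem 1] In the Volterra model, let $k\ge2$ and $\delta\in(0,1)$. If $N\ge C\delta^{-2}k^2\log L$, then $\delta_k\le\delta$ with probability at least $1-\exp(-c\delta^2N/k^2)$.
- **(r2)** [1, Lemma 2] In the regression model, if $N\ge Ck\log^4L$, then $\delta_k\le1/2$ with probability at least $1-\exp(-cN/k)$.

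### D. A Motivating Example

Consider the second-order filter

$$y(n)=\tilde x_n\Big(h+\sum_{k\ge1}g_k\tilde x_{n-k}\Big)+v(n).$$

The parenthesis acts as a gain. In regression, its random part is redrawn for every $n$ and averages out. In the filter, if $g_k$ varies slowly over $N$ lags, the gain varies slowly over the entire record and resembles a change in $h$.

A slowly varying $\{g_k\}$ is dense. However, a random sparse sequence with entries near the noise level can be made statistically indistinguishable from it. The lower bounds combine these two observations.

## III. Limits of Sparse Volterra Identification

Single coefficients have been studied extensively in sparse regression with independent rows and $M$ regressors. The debiased Lasso attains the parametric rate when $N\gg s^2\log^2M$ [5]. Cai and Guo [6] proved that such a condition is necessary when the design covariance is *unknown*. They also showed that $N\gtrsim s\log M$ suffices when the covariance is known to be the identity; see [7], [8] for further results with known covariance. A quadratic barrier for $\ell_\infty$ recovery also arises when the signal and noise may be chosen *after* the design [9].

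For dependent data, sufficient conditions for debiasing are given in [10], and mixing-time lower bounds under model mismatch in [11]. None of these lower-bound mechanisms is present here. Under (as1)–(as3), the design law is known, the model is exact, and the filter does not depend on the input.

### A. Filters with Long Memory

The main result follows (see Appendix A for a proof).

**Theorem 1 (Long memory).** *Let $|\alpha|\le P-1$, $1\le s\le N$, and $\Lambda:=\log(e+s^2/N)$. If $L\ge CN\Lambda$, then*

$$\mathcal E_\alpha\ \ge\ c\,\sigma\left(\frac1{\sqrt N}+\frac{s}{N\sqrt\Lambda}\right).$$

The quantity $N\Lambda$ increases with $N$, so $L\ge Cs^2$ meets the memory condition for all $s\le N\le s^2$. For such filters, an error $\mathcal O(\sigma/\sqrt N)$ forces $N\gtrsim s^2$. In particular, no sample size of the form $s^{2-\varepsilon}\,\mathrm{polylog}(L)$ guarantees the parametric rate.

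*Remark 1.* The proof compares $h_\alpha=0$ with one nonzero value, so the bound also limits tests for the presence of a term. The filters involved satisfy $\|\mathbf h\|^2\le C\sigma^2s\Lambda/N$, so the bound does not rely on a large signal-to-noise ratio. For $|\alpha|\le1$ they are multilinear, and hence equally sparse in the monomial basis.

### B. Records Longer than the Memory

Rows more than $L$ apart are independent. One might therefore expect the gap to close once $N\gg L$. The next result shows otherwise (see Appendix A).

**Theorem 2 (Short memory).** *Let $|\alpha|\le P-2$, $L\le N$, and $N_0:=\min\{s\sqrt L/\log L,\ L^2\}$. Then*

$$\mathcal E_\alpha\ \ge\ \frac{c\,\sigma}{\sqrt N}\left(1+\sqrt{\frac{N_0}{N}}\right).$$

The theorem covers the mean output for $P=2$, and also the linear coefficients for $P=3$. For example, take $P=2$ and $s=L$. Estimating the mean output at the parametric rate requires order $L^{3/2}/\log L$ samples. By Theorem 3 below, order $L\log^4L$ suffices in regression.

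## IV. Estimators Attaining the Limits

This section takes $P=2$, as in the RIP analysis of [1]. Let $\mathcal S$ be the support of $\boldsymbol\theta$. All estimators start from a pilot $\bar{\boldsymbol\theta}$ that minimizes the residual norm over $s$-sparse vectors. Its error $\mathbf u:=\boldsymbol\theta-\bar{\boldsymbol\theta}$ is $2s$-sparse and satisfies $\|\mathbf X\mathbf u\|^2\le2|\mathbf v^T\mathbf X\mathbf u|$. Therefore

$$\|\mathbf u\|\le4\sqrt{2s}\,\|\mathbf X^T\mathbf v\|_\infty\qquad\text{whenever }\delta_{2s}\le1/2. \tag{4}$$

The debiasing step of [5] then gives

$$\mathbf z:=\bar{\boldsymbol\theta}+\mathbf X^T(\mathbf y-\mathbf X\bar{\boldsymbol\theta})=\boldsymbol\theta+(\mathbf R-\mathbf I)\mathbf u+\mathbf X^T\mathbf v. \tag{5}$$

### A. The Parametric Regime

Standard arguments show that each sample size in [1] yields the parametric rate in its own model.

**Theorem 3 (Parametric rate).** *Let $P=2$ and let $\alpha$ be arbitrary.*

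*(a) If $N\ge Cs^2\log L$, then $\mathcal E_\alpha\le C\sigma/\sqrt N$.*

*(b) If $N\ge Cs\log^4L$, then $\mathcal E^{\rm reg}_\alpha\le C\sigma/\sqrt N$.*

*Proof.* (a) By (r1) and a Gaussian union bound, with probability at least $0.9$ one has $\delta_2\le1/(4s)$ and $\|\mathbf X^T\mathbf v\|_\infty\le\lambda:=C\sqrt{\log L}$. Then $\delta_{2s}\le2s\delta_2\le1/2$, and (4) gives $\|\mathbf u\|_1\le8s\lambda$. Hence $\|\mathbf z-\boldsymbol\theta\|_\infty\le3\lambda$.

Set to zero the entries of $\mathbf z$ of magnitude at most $3\lambda$. The result is supported in $\mathcal S$, with entrywise error at most $6\lambda$. Apply (5) again with this vector as the pilot. The error in entry $\alpha$ is at most

$$|\mathbf x_\alpha^T\mathbf v|+6\lambda\sum_{\beta\in\mathcal S}|(\mathbf R-\mathbf I)_{\alpha\beta}|.$$

By (3), this has mean at most $1+C\lambda s/\sqrt N\le C$. Markov's inequality proves (a).

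(b) Split the rows into two halves, as in [6]. By (r2) and (4), the first half gives $\bar{\mathbf h}$ with $\|\bar{\mathbf h}-\mathbf h\|\le\sigma$, with probability at least $0.9$. Add to $\bar h_\alpha$ the average of $\psi_\alpha(n)\big(y(n)-\sum_\beta\bar h_\beta\psi_\beta(n)\big)$ over the second half. Given such a pilot, this estimate is unbiased with variance at most $C\sigma^2/N$. Chebyshev's inequality proves (b). ∎

### B. The Exact Rate for Shorter Records

The logarithmic factor in Theorem 1 is the correct one (see Appendix B for a proof).

**Theorem 4 (Matching upper bound).** *Let $P=2$, and fix $\varepsilon\in(0,1/4)$ and $B>1$. Suppose that $N^{1/2+\varepsilon}\le s\le N^{1-\varepsilon}$ and $L\le N^B$. There is a constant $C=C(\varepsilon,B)$ such that, for $N\ge C$ and every $\alpha$,*

$$\mathcal E_\alpha\le\frac{C\sigma s}{N\sqrt{\log N}}.$$

Theorems 1, 3, and 4, together with Lemma 1 in Appendix A, determine both minimax errors.

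**Corollary 1.** *In the setting of Theorem 4, let $|\alpha|\le1$ and $L\ge CN\log N$. Then*

$$\mathcal E_\alpha\asymp\frac{\sigma s}{N\sqrt{\log N}},\qquad\text{whereas}\qquad\mathcal E^{\rm reg}_\alpha\asymp\frac{\sigma}{\sqrt N}.$$

In this range $\delta_{2s}\to0$ in probability in both models. Nevertheless, their errors differ by the polynomial factor $s/\sqrt{N\log N}$.

*Remark 2.* Priors with matching moments are a classical device for lower bounds [12], [13]. Gains of a square-root logarithm, and the use of deconvolved sinusoids, are known from estimating the null distribution in a sparse Gaussian sequence [14], [15]. These ideas are borrowed here. The new steps are the confounding of a coefficient through the shift structure (Lemma 3), its combination with moment matching in an underdetermined design (Lemma 2), and the selection of lag windows in Theorem 4.

## V. Conclusions

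Dependence across the rows of a Volterra matrix costs at most logarithmic factors in the RIP, but polynomial factors in the accuracy of a single coefficient. For this task, the record length $s^2\log L$ of [1] can be improved by at most a factor $\log L$ for long filters. The minimax error for polynomially shorter records was found up to constants. It remains open whether this factor $\log L$ is needed, whether Theorem 2 is tight, and how much a designed input can gain over white noise.

## Appendix A: Proofs of the Lower Bounds

Three tools are developed first, all in the normalization (2).

**Lemma 1 (Two priors).** *Consider two priors on $\boldsymbol\theta$, independent of the input, with $\theta_\alpha=0$ and $\theta_\alpha=\Delta$, respectively. Suppose that each gives probability at least $0.99$ to $s$-sparse vectors, and that the resulting laws of the data are within total variation $0.4$. Then $\mathcal E_\alpha\ge\sigma\Delta/(2\sqrt N)$. In particular, $\mathcal E_\alpha$ and $\mathcal E_\alpha^{\rm reg}$ are always at least $c\sigma/\sqrt N$.*

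*Proof.* A smaller minimax error would give a test whose two error probabilities sum to at most $2(0.25+0.01)<1-0.4$, which is impossible. For the last claim, let all other coefficients vanish. Gaussians with equal covariance are within total variation half their Mahalanobis distance. Since $\|\mathbf x_\alpha\|\le\kappa$, one may take $\Delta=0.8/\kappa$ in either model. ∎

Fix an integer $D\ge1$ and set $b:=\sqrt D/(2e\kappa)$. Call a pair $(p,d)$ *admissible* if $0<p\le1/2$ and $|d|\le pb/(8D)$.

**Lemma 2 (Hiding a dense shift).** *For admissible $(p,d)$, there are probability measures $\nu_{p,d}$ on $[-b,b]$ with $\nu_{p,d}(\{d\})\ge1-p$ and the following property.*

*Let $\mathbf A$ have columns $\mathbf a_j$ of norm at most $\kappa$, and let the pairs $(p_j,d_j)$ be admissible with $p_j\le p$. Let $Q_{\mathbf d}$ be the law of $\mathbf A\boldsymbol\omega+\mathbf v$, where $\mathbf v\sim\mathcal N(\mathbf0,\mathbf I)$ and the $\omega_j\sim\nu_{p_j,d_j}$ are all independent. Then*

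$$\mathrm{TV}(Q_{\mathbf d},Q_{\mathbf 0})\le8p\,e^{-D/2}\,\|\mathbf A^T\mathbf A\|_F.$$

Thus $\boldsymbol\omega-\mathbf d$ is sparse, yet it acts on the data like $-\mathbf d$ plus a disturbance whose law does not depend on $\mathbf d$.

*Proof.* Let $f$ be a polynomial of degree at most $D$ with $|f|\le1$ on $[-1,1]$. The Bernstein–Walsh inequality gives $|f(z)|\le(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$ for complex $z$. Cauchy's estimate on $|z|=2/D$ bounds the $r$-th coefficient of $f$ by $e^2(D/2)^r$.

Rescale to $[-b,b]$ and apply the Hahn–Banach theorem. For $1\le r\le D$, this gives a signed measure $\mu_r$ on $[-b,b]$, of total variation at most $e^2(D/2b)^r$, that extracts the $r$-th coefficient of every polynomial of degree at most $D$. Since $e^2<8$, some probability measure $U$ on $[-b,b]$ satisfies $\sum_r(b/D)^r|\mu_r|\le8U$.

For admissible $(p,d)$, the measure $\mu^d:=\sum_rd^r\mu_r$ satisfies $|\mu^d|\le pU$. It also satisfies $\int f\,\mathrm d\mu^d=f(d)-f(0)$ whenever $\deg f\le D$. With $\pi_d$ the unit mass at $d$, define

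$$\nu_{p,d}:=(1-p)(\pi_d-\mu^d)+pU.$$

This is a probability measure with the required atom.

The difference $\Gamma_j:=\nu_{p_j,d_j}-\nu_{p_j,0}=(1-p_j)(\pi_{d_j}-\pi_0-\mu^{d_j})$ annihilates polynomials of degree at most $D$. For $o_j\in\{0,d_j\}$, the moments $M_{jr}:=\int(w-o_j)^r\,\Gamma_j(\mathrm dw)$ therefore vanish for $r\le D$. For $r>D$ they satisfy $|M_{jr}|\le2p(2b)^r$. Define

$$g_j(\mathbf v):=\int\exp\Big((w-o_j)\,\mathbf a_j^T\mathbf v-\tfrac12(w-o_j)^2\|\mathbf a_j\|^2\Big)\,\Gamma_j(\mathrm dw).$$

Write $G_{jl}:=\mathbf a_j^T\mathbf a_l$. Gaussian integration, the bound $|G_{jl}|\le\kappa^2$, and $r!\ge(r/e)^r$ give

$$|\mathbb E[g_jg_l]|=\Big|\sum_{r>D}\frac{G_{jl}^rM_{jr}M_{lr}}{r!}\Big|\le4p^2G_{jl}^2\sum_{r>D}\Big(\frac{4eb^2\kappa^2}{r}\Big)^r\le4p^2e^{-D}G_{jl}^2. \tag{6}$$

Now interpolate, drawing the $\omega_j$ independently from $\nu_{p_j,0}+\lambda\Gamma_j$ for $\lambda\in[0,1]$. Take $o_j=0$ if $\lambda\le1/2$, and $o_j=d_j$ otherwise. Then $q_j:=\Pr(\omega_j=o_j)\ge1/4$. For any measurable $0\le\varphi\le1$,

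$$\begin{aligned}\frac{\mathrm d}{\mathrm d\lambda}\mathbb E\,\varphi(\mathbf A\boldsymbol\omega+\mathbf v)&=\sum_j\mathbb E\int\varphi\big(\mathbf A\boldsymbol\omega+(w-\omega_j)\mathbf a_j+\mathbf v\big)\,\Gamma_j(\mathrm dw)\\&=\mathbb E\Big[\varphi(\mathbf A\boldsymbol\omega+\mathbf v)\sum_j\frac{1\{\omega_j=o_j\}}{q_j}\,g_j(\mathbf v)\Big].\end{aligned}$$

For the second equality, note that the $j$-th integral does not depend on $\omega_j$. One may thus condition on $\omega_j=o_j$ and then shift the Gaussian. By Cauchy–Schwarz and the independence of $\boldsymbol\omega$ and $\mathbf v$, the derivative is at most $\big(16\sum_{j,l}|\mathbb E[g_jg_l]|\big)^{1/2}$ in magnitude. Inserting (6) and integrating over $\lambda$ completes the proof. ∎

The next lemma uses the shift structure. Fix integers $J$, $K$, and $\ell\le\min\{N,K\}$. Let $\{w^i_t\}$, $i=1,\ldots,J$, be sequences formed from the input such that

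$$\psi_\alpha(n)\,w^i_{n-k},\qquad1\le i\le J,\quad0\le k\le K+\ell-2,$$

are distinct basis functions of (1), all different from $\psi_\alpha(n)$. Let $\mathbf A$ collect the corresponding columns of $\mathbf X$.

Let $\mathbf W_i:=[w^i_{t-k}]$, with rows $t=2-\ell,\ldots,N$ and columns $k=0,\ldots,K-1$. This Toeplitz matrix has $N':=N+\ell-1<2N$ rows.

**Lemma 3 (Confounding).** *Take $p_i\in(0,1/2]$, $\tau_i>0$, and $\Delta>0$. Let $\boldsymbol\zeta_i^*\in\mathbb R^K$ be functions of the input, and put $\boldsymbol\rho:=\mathbf1_{N'}-\sum_i\mathbf W_i\boldsymbol\zeta_i^*$. Assume the following.*

- **(c1)** $2K\sum_ip_i\le s/100$.
- **(c2)** *For independent $\zeta_{ik}\sim\mathcal N(0,\tau_i^2)$, $0\le k<K$, with probability at least $0.99$ one has $|\sum_{k\le m}\zeta_{ik}|\le\ell p_ib/(16D)$ for all $i$ and $m$.*
- **(c3)** $8(\max_ip_i)\,e^{-D/2}\,\mathbb E\|\mathbf A^T\mathbf A\|_F\le0.01$.
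- **(c4)** $\Delta^2\,\mathbb E\big[\sum_i\|\boldsymbol\zeta_i^*\|^2/\tau_i^2+\kappa^2\|\boldsymbol\rho\|^2/N\big]\le1/4$.

*Then $\mathcal E_\alpha\ge\sigma\Delta/(2\sqrt N)$.*

*Proof.* Draw $\boldsymbol\zeta$ as in (c2), extend it by zeros, and form the moving average

$$d_{ik}(\boldsymbol\zeta):=\frac1\ell\sum_{m=0}^{\ell-1}\zeta_{i,k-m},\qquad0\le k\le K+\ell-2.$$

On the event in (c2), every pair $(p_i,d_{ik})$ is admissible. In that case draw independent $\omega_{ik}\sim\nu_{p_i,d_{ik}}$, and give the columns of $\mathbf A$ the coefficients $\boldsymbol\omega-\mathbf d$. Off that event, give them zero coefficients. Set $\theta_\alpha$ to $0$ or $\Delta$, and all remaining coefficients to zero.

These two priors do not depend on the input. By (c1) and Markov's inequality, each is $s$-sparse with probability at least $0.99$.

Apply Lemma 2 conditionally on the input and on $\boldsymbol\zeta$. By (c2) and (c3), the data under either prior are within total variation $0.02$ of the surrogate

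$$\mathbf y=\theta_\alpha\mathbf x_\alpha-\mathbf A\mathbf d(\boldsymbol\zeta)+\mathbf A\boldsymbol\omega+\mathbf v,\qquad\omega_{ik}\sim\nu_{p_i,0}\ \text{independent of }\boldsymbol\zeta. \tag{7}$$

Let $(\mathbf F\mathbf z)_n:=\ell^{-1}\sum_{m=0}^{\ell-1}z_{n-m}$. Then $\|\mathbf F\|\le1$ and $\mathbf F\mathbf1_{N'}=\mathbf1_N$. Because convolutions commute, averaging over lags equals averaging over time:

$$\mathbf A\mathbf d(\boldsymbol\zeta)=\mathrm{diag}(\mathbf x_\alpha)\,\mathbf F\sum_i\mathbf W_i\boldsymbol\zeta_i.$$

This is the step that fails for independent rows. It shows that $\mathbf r:=\mathbf x_\alpha-\mathbf A\mathbf d(\boldsymbol\zeta^*)=\mathrm{diag}(\mathbf x_\alpha)\mathbf F\boldsymbol\rho$ has norm at most $\kappa\|\boldsymbol\rho\|/\sqrt N$.

Given the input, (7) with $\theta_\alpha=\Delta$ coincides with (7) with $\theta_\alpha=0$ after replacing $(\boldsymbol\zeta,\mathbf v)$ by $(\boldsymbol\zeta-\Delta\boldsymbol\zeta^*,\ \mathbf v+\Delta\mathbf r)$. By (c4), this Gaussian shift has expected Mahalanobis length at most $1/2$. The two surrogates are thus within total variation $1/4$, and the two actual laws within $0.29$. Lemma 1 applies. ∎

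**Proof of Theorem 1.** Take $J:=\lceil\Lambda\rceil$, $\ell:=N$, and $K:=256N$. Since $\alpha$ has fewer than $P$ lags, the memory condition leaves $258NJ$ consecutive lags unused by $\alpha$. Let $k_0$ be the first of them, and put

$$w^i_t:=\tilde x_{t-k_0-258N(i-1)}.$$

The matrices $\mathbf W_i$ involve disjoint sets of inputs, so they are independent. Starting from $\boldsymbol\rho_0:=\mathbf1_{N'}$, let each one correct the residual of its predecessors:

$$\boldsymbol\zeta_i^*:=\mathbf W_i^T\boldsymbol\rho_{i-1}/K,\qquad\boldsymbol\rho_i:=(\mathbf I-\mathbf W_i\mathbf W_i^T/K)\,\boldsymbol\rho_{i-1}.$$

Thus $\boldsymbol\rho=\boldsymbol\rho_J$.

The entries of $\mathbf I-\mathbf W_i\mathbf W_i^T/K$ are centered with variance at most $1/K$, since $\mathrm{Var}(\tilde x_t^2)=4/5$. Entries $(t,t')$ and $(t,t'')$ are uncorrelated unless $|t-t'|=|t-t''|$. For fixed $\mathbf z$, it follows that

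$$\mathbb E\|(\mathbf I-\mathbf W_i\mathbf W_i^T/K)\mathbf z\|^2\le\frac{2N'}K\|\mathbf z\|^2\le\frac{\|\mathbf z\|^2}{64}.$$

Also $\mathbb E\|\mathbf W_i^T\mathbf z\|^2=K\|\mathbf z\|^2$. Independence now yields

$$\mathbb E\|\boldsymbol\rho_i\|^2\le2N\cdot64^{-i},\qquad\mathbb E\|\boldsymbol\zeta_i^*\|^2\le\tfrac12\,64^{-i}. \tag{8}$$

With $C_1$ a large integer, choose

$$D:=C_1J,\quad p:=\frac{s}{200K},\quad p_i:=2^{-i}p,\quad\Delta:=\frac{\sqrt N\,pb}{2000D},\quad\tau_i:=4^{-i}\Delta.$$

Condition (c1) is immediate. By Kolmogorov's maximal inequality, the event in (c2) fails with probability at most

$$\sum_i\frac{K\tau_i^2(16D)^2}{N^2p_i^2b^2}\le\frac{256^2}{3\cdot2000^2}<0.01.$$

The matrix $\mathbf A$ has at most $257NJ$ columns, so (3) gives $\mathbb E\|\mathbf A^T\mathbf A\|_F\le CJ\sqrt N$. Since $s/\sqrt N\le e^{J/2}$, the left side of (c3) is at most $CJe^{(J-D)/2}$. Hence (c3) holds for large $C_1$.

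By (8), the left side of (c4) is at most $1/6+2\kappa^2\Delta^264^{-J}$. This is below $1/4$, because $\kappa\Delta\le10^{-8}e^{J/2}$.

Finally, $\Delta\ge cs/\sqrt{N\Lambda}$. Lemmas 1 and 3 give the two terms of the theorem. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to treat $N_0\ge C_2N$ for a large constant $C_2$. Then $L\ge C_2$ as well.

Take $K=\ell:=\lfloor L/(4P)\rfloor$, and let $k_0$ start a run of $3\ell$ lags unused by $\alpha$. Choose

$$w^i_t:=\tilde x_{t-k_0}\,\tilde x_{t-k_0-i},\qquad D:=\lceil C_1\log L\rceil,\qquad\tau_i:=1,$$

$$p_i=p:=\frac{C_3\log L}{\sqrt\ell},\qquad J:=\min\Big\{\ell,\ \Big\lfloor\frac{s}{200\ell p}\Big\rfloor\Big\}.$$

Condition (c1) holds by the choice of $J$. The constants are fixed in the following order.

- Since $\|\mathbf A^T\mathbf A\|_F\le2\ell^2\kappa^2$, a large $C_1$ ensures (c3) for every $p\le1/2$.
- A large $C_3$ makes the threshold in (c2) at least $10\sqrt{\ell\log L}$. A Gaussian union bound over at most $\ell^2$ partial sums then ensures (c2).
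- A large $C_2$ ensures $p\le1/2$ and $J\ge1$, and hence $J\ell\ge cN_0$.

Put $\boldsymbol\zeta_i^*:=\mathbf W_i^T\mathbf1_{N'}/(J\ell)$. For fixed $i$ the $w^i_t$ are orthonormal, so $\mathbb E\sum_i\|\boldsymbol\zeta_i^*\|^2=N'/(J\ell)$. Moreover,

$$-J\ell\,\rho_t=\sum_{i,k}\big((w^i_{t-k})^2-1\big)+\sum_{i,k}\sum_{t'\ne t}w^i_{t-k}w^i_{t'-k}.$$

The first sum has $J\ell$ bounded, centered terms, each sharing inputs with at most $4J$ others. Its second moment is at most $CJ^2\ell\le CJ\ell N$.

A term of the second sum has the form $\tilde x_u\tilde x_{u-i}\tilde x_{u'}\tilde x_{u'-i}$ with $u\ne u'$. The inputs that occur to an odd power form a set of size four, or of size two when $u'=u\pm i$. This set determines $(i,u,u')$ up to at most $24$ choices. Terms with different sets are orthogonal, because the input is symmetric. The second sum therefore also has second moment at most $CJ\ell N$.

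It follows that $\mathbb E\rho_t^2\le CN/(J\ell)$ for every $t$. Condition (c4) holds with $\Delta^2=cJ\ell/N\ge cN_0/N$, and Lemma 3 completes the proof. ∎

## Appendix B: Proof of the Matching Upper Bound

Here $P=2$ and $L\le N^B$, and constants may depend on $\varepsilon$ and $B$. Since (r1) is vacuous at order $s$ when $N<s^2$, a stronger isometry bound is needed. It is obtained by adapting the method of [4], without optimizing logarithms. Three published results are used.

- **Decoupling** [16, Theorem 3.1.1]. Consider a sum of vector-valued kernels $f_{t_1\ldots t_d}(x_{t_1},\ldots,x_{t_d})$ of independent variables, taken over distinct indices. Its expected norm is at most $C_d$ times the expected norm of the same sum with the $j$-th argument taken from the $j$-th of $d$ independent copies of $\{x_t\}$.
- **Suprema of chaos** [4, Theorem 3.1]. Let $\mathbf q$ have independent, centered, unit-variance entries bounded by a constant. Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$. Suppose that $\Gamma$ bounds both $\sup_{\mathcal A}\|\mathbf A\|$ and the entropy integral $\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,u)}\,\mathrm du$, where $\mathcal N$ is the covering number in spectral norm. Then
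$$\mathbb E\sup_{\mathbf A\in\mathcal A}\big|\|\mathbf A\mathbf q\|^2-\|\mathbf A\|_F^2\big|\le C\Gamma(\Gamma+d_F). \tag{9}$$
- **Maurey's lemma** [4, Lemma 4.2], combined with the matrix Khintchine inequality. The absolutely convex hull of $N^C$ contractions, each of dimensions at most $N^C$, satisfies $\log\mathcal N(\cdot,u)\le Cu^{-2}\log^2N$.

**Lemma 4 (Auxiliary isometry bound).** *For each $k\le N$, one has $\delta_k\le\sqrt{k/N}\,\log^5N$ with probability $1-o(1)$ as $N\to\infty$.*

*Proof.* It suffices to bound $\mathbf f^T(\mathbf R-\mathbf I)\mathbf g$ over $k$-sparse unit vectors. By (r1), $\delta_2\le C\sqrt{(\log N)/N}$ with probability $1-o(1)$. For each index $\beta'$, at most six indices $\beta$ have all their lags among those of $\beta'$. Pairs with nested lag sets therefore contribute at most $12\sqrt k\,\delta_2$.

In every other pair, $\beta$ has a lag $a$ not used by $\beta'$, and $\beta'$ has a lag $a'$ not used by $\beta$. These pairs fall into ten types. In nine, the lag sets are disjoint and each index is linear, purely quadratic, or bilinear. In the tenth, both are bilinear and share one lag.

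Store the bilinear entries of $\mathbf f$ and $\mathbf g$ in symmetric arrays such as $(f_{ia})$. Up to a constant, each type then contributes a sum over $n$ and over ordered tuples $(a,a',\ldots)$ of $d\le4$ distinct lags.

Color the lags independently and uniformly with four colors. Keep only those tuples whose $j$-th lag has color $j$. Averaging over colorings returns $4^{-d}$ times the original sum, so a fixed coloring can be considered. The restriction then merely zeroes some array entries, and it makes the distinctness of lags automatic.

After decoupling, the sum becomes $\langle\mathbf A_{\mathbf f}\mathbf q,\mathbf A'_{\mathbf g}\mathbf q'\rangle$. Here $\mathbf q$ and $\mathbf q'$ hold the values of $\mathcal L_1$ or $\mathcal L_2$ on the first two copies of the input. To describe the matrices, let $(\mathbf S_a\mathbf q)_n:=q_{n-a}$, and let $\mathbf D_i:=\mathrm{diag}(\tilde x''_{n-i})_{n\le N}$ be formed from a further copy. Then $\sqrt N\mathbf A_{\mathbf f}$ has one of the forms

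$$\sum_af_a\mathbf S_a,\qquad\sum_{i,a}f_{ia}\mathbf D_i\mathbf S_a,\qquad\text{or the stack over $i$ of }\ \mathbf D_i\sum_af_{ia}\mathbf S_a.$$

The same holds for $\mathbf A'_{\mathbf g}$. The third form serves the type with a shared lag $i$.

Condition on the further copies, and let $\mathcal A$ consist of all matrices $[\mathbf A_{\mathbf f},\pm\mathbf A'_{\mathbf g}]$. This set lies in $C\sqrt{k/N}$ times the absolutely convex hull of $N^C$ contractions. Use Maurey's lemma for $u\ge N^{-C'}$, and the volumetric bound $\log\mathcal N\le N^C\log(1+C/u)$ for smaller $u$, with $C'$ large. This shows that $\Gamma=C\sqrt{k/N}\log^2N$ is valid in (9).

The first and third forms have Frobenius norm at most $C$. For the second,

$$\|\mathbf A_{\mathbf f}\|_F^2=\frac1N\sum_a\Big\|\sum_if_{ia}\mathbf S_i\tilde{\mathbf x}''\Big\|^2.$$

Applying (9) to the first form bounds the expected supremum of this quantity by $C(1+\Gamma)^2$. Thus $\mathbb E\,d_F\le C(1+\Gamma)$ in every case.

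By polarization and (9), the expected supremum of $|\langle\mathbf A_{\mathbf f}\mathbf q,\mathbf A'_{\mathbf g}\mathbf q'\rangle|$ is at most $C\Gamma(1+\Gamma)\le C\sqrt{k/N}\log^4N$. Markov's inequality completes the proof. ∎

Fix $\alpha$, and write $m_\beta:=R_{\alpha\beta}$ for $\beta\ne\alpha$. Call $\beta$ a *multiple* of $\alpha$ if $\beta=\alpha+\gamma$, where $\gamma\ne0$ shares no lag with $\alpha$.

The indices $\beta\ne\alpha$ are partitioned into *windows*. Two multiples share a window if their $\gamma$'s are shifts of one another, with smallest lags in the same interval $[jN,(j+1)N)$. Every other index forms a window by itself. Each window has at most $N$ elements.

**Lemma 5 (Cancellation across windows).** *For deterministic $s$-sparse $\mathbf g$, with $\mathbf g_w$ its restriction to window $w$,*

$$\mathbb E\Big(\sum_{\beta\ne\alpha}g_\beta m_\beta\Big)^2\le\frac CN\Big(\sum_w\|\mathbf g_w\|_1^2+s\|\mathbf g\|_\infty^2\Big).$$

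*Proof.* By (3), $|\mathbb E[m_\beta m_{\beta'}]|\le C/N$. Expand $\psi_\alpha\psi_\beta$ into its at most $C$ Legendre products. Each agrees with $\psi_\beta$ outside the lags of $\alpha$. By orthonormality, a product with no lag of $\alpha$ occurs only when $\beta=\alpha+\gamma$ is a multiple, and that product is $\psi_\gamma$.

If $m_\beta$ and $m_{\beta'}$ are correlated, some product $\Pi$ from $\beta$ equals some product $\Pi'$ from $\beta'$ shifted by less than $N$. If neither involves a lag of $\alpha$, then $\beta$ and $\beta'$ lie in the same or adjacent windows. These pairs give the first term.

If $\Pi'$ involves a lag of $\alpha$, the shift must align that lag with one of the at most four lags of $\Pi$. Then $\beta$ determines the shift, and hence $\beta'$, up to $C$ choices. The case where $\Pi$ involves a lag of $\alpha$ is symmetric. At most $Cs$ such pairs lie in the support of $\mathbf g$, and they give the second term. ∎

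**Proof of Theorem 4.** Write $U\prec V$ if $U\le V(\log N)^C$. Define

$$T:=\frac s{\sqrt N},\qquad\eta:=\sqrt{\frac sN},\qquad H:=N^{\varepsilon/100},\qquad\Omega:=\sqrt{\frac{\log H}8}.$$

Then $T\ge H^{100}$ and $\eta\le H^{-50}$. Also $\Omega\ge1$ for large $N$. Unless noted otherwise, the bounds below hold with probability $1-o(1)$, uniformly in $\boldsymbol\theta$.

By Lemma 4, $\delta_2\prec N^{-1/2}$, $\delta_{3s}\prec\eta$, and $\delta_N\prec1$. In particular, every $R_{\beta\beta}$ lies in $[1/2,2]$. Now

$$\mathbf x_\alpha^T\mathbf y=R_{\alpha\alpha}\theta_\alpha+Z+\mathbf x_\alpha^T\mathbf v,\qquad Z:=\sum_{\beta\ne\alpha}m_\beta\theta_\beta.$$

It therefore suffices to find $\hat Z$ within $CT/\Omega$ of $Z$, and to output $\hat\theta_\alpha:=(\mathbf x_\alpha^T\mathbf y-\hat Z)/R_{\alpha\alpha}$. All sums below exclude $\beta=\alpha$.

*Step 1: Debiasing.* Add to and subtract from $\mathbf y$ an independent standard Gaussian vector. This yields $\mathbf y^\pm=\mathbf X\boldsymbol\theta+\mathbf v^\pm$, with independent $\mathbf v^\pm\sim\mathcal N(\mathbf0,2\mathbf I)$. Compute the pilot from $\mathbf y^+$, and use $\mathbf y^-$ in (5). Then

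$$\mathbf z=\boldsymbol\theta+\mathbf b+\boldsymbol\xi,\qquad\mathbf b:=(\mathbf R-\mathbf I)\mathbf u,\qquad\boldsymbol\xi:=\mathbf X^T\mathbf v^-.$$

Given the input and $\mathbf y^+$, the vector $\mathbf b$ is fixed and $\boldsymbol\xi\sim\mathcal N(\mathbf0,2\mathbf R)$.

Let $\mathbf b'$ retain the $s$ entries of $\mathbf b$ of largest magnitude, and put $\mathbf b'':=\mathbf b-\mathbf b'$. By (4), $\|\mathbf b'\|\le\delta_{3s}\|\mathbf u\|\prec\eta\sqrt s$. Hence

$$\|\mathbf b'\|_1\prec s\eta,\qquad\|\mathbf b''\|_\infty\prec\eta. \tag{10}$$

*Step 2: Splitting the functional.* Write $u=\Psi(u)+\Phi(u)+\sin(\Omega u)/\Omega$, where

$$\Psi(u):=u-H\sin(u/H),\qquad\Phi(u):=H\sin(u/H)-\sin(\Omega u)/\Omega.$$

This splits $Z$ into three parts, and the last is estimated by zero. Its magnitude is at most $\Omega^{-1}\sum_{\beta\in\mathcal S}|m_\beta|$. By (3), this is at most $CT/\Omega$ with probability at least $0.9$. The other two parts will be estimated with error $o(T/\Omega)$.

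*Step 3: The part $\Psi$.* Choose $\lambda=C\sqrt{\log N}$ so that $\|\boldsymbol\xi\|_\infty+\|\mathbf b''\|_\infty\le\lambda$. Let $\tilde\Psi(u):=\Psi(u)-\Psi([u]_\lambda)$, where $[u]_\lambda$ is $u$ clipped to $[-\lambda,\lambda]$. This function vanishes on $[-\lambda,\lambda]$, is $2$-Lipschitz, and is within $\lambda^3/H^2$ of $\Psi$.

For $\beta\notin\mathcal S$, it follows that $|\tilde\Psi(z_\beta)|\le2|b'_\beta|$. For $\beta\in\mathcal S$, the bound $|\Psi''|\le1/H$ gives

$$|\tilde\Psi(z_\beta)-\Psi(\theta_\beta)-\Psi'(\theta_\beta)\xi_\beta|\le\lambda^3/H^2+2|b_\beta|+\lambda^2/H.$$

The sum $\sum_{\beta\in\mathcal S}m_\beta\Psi'(\theta_\beta)\xi_\beta$ is conditionally Gaussian, with variance at most $8(1+\delta_s)s\delta_2^2\prec1$. Together with (10), this yields

$$\Big|\sum_\beta m_\beta\tilde\Psi(z_\beta)-\sum_\beta m_\beta\Psi(\theta_\beta)\Big|\prec T/H. \tag{11}$$

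*Step 4: The part $\Phi$ within a window.* Define

$$Z_w:=\sum_{\beta\in w}m_\beta\Phi(\theta_\beta),\qquad V_w:=\sum_{\beta\in w}\Phi(\theta_\beta)^2.$$

The energies $V_w$ are deterministic. Note that $|\Phi|\le2H$, $|\Phi'|\le2$, and $|\Phi(u)|\le\Omega^2|u|^3$. Thus $\sum_wV_w\le4sH^2$ and $|Z_w|\prec TH$.

Each $f\in\{\Phi,\Phi^2\}$ is a sum of at most five sinusoids, with frequencies at most $2\Omega$ and amplitudes at most $CH^2$. Obtain $f_\beta$ from $f$ by multiplying each sinusoid of frequency $\omega$ by $\exp(\omega^2R_{\beta\beta})\le H$. Then $f_\beta(z_\beta)$ has conditional mean $f(\theta_\beta+b_\beta)$, and $f_\beta$ has Lipschitz constant $\prec H^3$. Set

$$\hat Z_w:=\sum_{\beta\in w}m_\beta\Phi_\beta(z_\beta),\qquad\hat V_w:=\sum_{\beta\in w}(\Phi^2)_\beta(z_\beta).$$

To bound the bias, use $|f'|\le8H$ to remove $\mathbf b'$ everywhere and $\mathbf b''$ on $\mathcal S$. Off $\mathcal S$, use the cubic bound on $\Phi$. Since $N\eta^2=s$,

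$$\sum_{\beta\in w}|f(\theta_\beta+b_\beta)-f(\theta_\beta)|\prec Hs\eta+HN\eta^3\le2sH^{-49}.$$

As a function of $\mathbf v^-$, the statistic $\hat V_w$ has Lipschitz constant $\prec H^3\sqrt{N(1+\delta_N)}\prec sH^{-97}$. For $\hat Z_w$, both the bias and the Lipschitz constant carry an extra factor $\delta_2$. Gaussian concentration and a union bound over the at most $N^C$ windows give

$$|\hat V_w-V_w|\le sH^{-40},\qquad|\hat Z_w-Z_w|\le TH^{-40}\qquad\text{for all }w. \tag{12}$$

*Step 5: Selecting windows.* Let $\chi$ equal $0$ below $sH^{-2}$, equal $1$ above $2sH^{-2}$, and be linear in between. The estimator is

$$\hat Z:=\sum_\beta m_\beta\tilde\Psi(z_\beta)+\sum_w\chi(\hat V_w)\hat Z_w.$$

By (12), $\chi(\hat V_w)$ or $\chi(V_w)$ can be nonzero only if $V_w\ge sH^{-2}/2$. There are at most $8H^4$ such windows. Also $|\chi(\hat V_w)-\chi(V_w)|\le H^{-38}$. Therefore

$$\Big|\sum_w\chi(\hat V_w)\hat Z_w-\sum_w\chi(V_w)Z_w\Big|\prec H^4\big(TH^{-40}+TH^{-37}\big)\le T/H. \tag{13}$$

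The omitted part is $\sum_w(1-\chi(V_w))Z_w=\sum_\beta g_\beta m_\beta$, where $g_\beta:=(1-\chi(V_w))\Phi(\theta_\beta)$ for $\beta\in w$. This vector is deterministic, with $\|\mathbf g\|_\infty\le2H$. Cauchy–Schwarz gives $\|\mathbf g_w\|_1^2\le2sH^{-2}|\mathcal S\cap w|$.

By Lemma 5, the omitted part has second moment at most $C(s^2H^{-2}+sH^2)/N\le CT^2/H^2$. It is thus at most $T/\sqrt H$ in magnitude, with probability $1-o(1)$.

Combining this with Step 2, (11), and (13) gives $|\hat\theta_\alpha-\theta_\alpha|\le CT/\Omega$, with probability at least $0.9-o(1)$. Multiplying by $\sigma/\sqrt N$ proves the theorem. ∎
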